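# Rearrangement Bounds for Doeblin Chains and the Exact Deviation Exponent under One-Step Minorization

Claude

*Autonomous unpublished manuscript*

**Abstract—** We bound the probability that the sample average of a function $F$ with values in $[a,b]$ exceeds a level $c$, for a Markov chain satisfying Doeblin's condition $P^m\ge\alpha\rho$. The bound holds for every sample size and every initial state. Its exponent depends only on $m$, $\alpha$, $b$, $c$ and the stationary law of $F$. Suppose that $b$ is the top of the support of that law and that $c$ lies strictly between the mean and $b$. For $m=1$ the exponent is then *exactly* the worst large deviations exponent among all such chains, and for independent samples it is Cramér's. For $m\ge2$ it is optimal within a factor $2m/(m+1)$, and asymptotically optimal as $\alpha\to0$. A quadratic weakening of the bound already multiplies the exponent of Kontoyiannis, Lastras-Montaño and Meyn by $m/(\alpha(2-\alpha))$. The proof combines strong data processing with decreasing rearrangements.

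## I. INTRODUCTION

To estimate an expectation $\mu=E_\pi(F)$ by Markov chain Monte Carlo, one runs a chain $\{X_n\}$ with kernel $P$ and stationary distribution $\pi$, and reports $S_n/n$, where $S_n=\sum_{i=0}^{n-1}F(X_i)$. Choosing the length of the run calls for a bound on
$$\Pr\{S_n\ge nc\},\qquad c>\mu, \tag{1}$$
that holds for finite $n$ and uses only verifiable properties of the chain. One such property is Doeblin's condition: for some integer $m\ge1$, some $\alpha\in(0,1]$ and some probability measure $\rho$,
$$P^m(x,\cdot)\ge\alpha\rho(\cdot)\quad\text{for all }x. \tag{2}$$
We ask how fast (2) forces the probability (1) to decay.

Glynn and Ormoneit [2] extended Hoeffding's inequality [3] to these chains. Kontoyiannis, Lastras-Montaño and Meyn [1, Theorem 1] sharpened their result by a relative entropy argument. With $\bar F=\sup|F|$, they showed that from every initial state $x$,
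$$\log P_x\{S_n\ge n(\mu+\epsilon)\}\le-\frac{n-1}{2}\Big[\frac{\alpha\epsilon}{m\bar F}-\frac3{n-1}\Big]^2 \tag{3}$$
whenever $n\ge1+3m\bar F/(\alpha\epsilon)$. Paulin's mixing-time bounds [4] later improved the order $\alpha^2/m^2$ to $\alpha/m$.

A second line of work assumes an $L^2(\pi)$ spectral gap. León and Perron [5] found the optimal exponent for reversible chains, and their method was extended to general chains in [6]–[9]. These results are sharp for a given gap. However, for a nonreversible chain, (2) with $m=1$ bounds the relevant operator norm only by $\sqrt{1-\alpha}$, and passing through the gap loses information.

Here we determine the exponent that (2) with $m=1$ guarantees for each bounded stationary law of $F$. Section II gives a bound on exponential moments in terms of rearrangements. Section III turns it into a deviation bound for Doeblin chains, for every $m$ and every initial state. Section IV constructs chains showing that the exponent is exact for $m=1$ and within a factor less than two for $m\ge2$. The exact value for time-homogeneous chains with $m\ge2$ is not determined. Section V obtains the same exponent from total variation contraction alone, and Section VI gives explicit forms of the bound.

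## II. A GENERAL REARRANGEMENT BOUND

The state space $A$ is an arbitrary measurable space, and all functions are measurable. Throughout, $\theta=1-\alpha$, with the conventions $0^0=1$ and $\log0=-\infty$. The Dobrushin coefficient of a kernel is
$$\delta(P)=\sup_{x,x',E}|P(x,E)-P(x',E)|.$$
It satisfies $\operatorname{osc}(Ph)\le\delta(P)\operatorname{osc}(h)$, where $\operatorname{osc}=\sup-\inf$. Condition (2) implies that $\delta(P^m)\le\theta$ and that there is a unique stationary distribution [14].

For a random variable $G$, let $G^\downarrow$ be the nonincreasing function on $(0,1)$ that has the law of $G$ under Lebesgue measure. Identities between functions on $(0,1)$ are understood almost everywhere. For integrable $G$ put
$$\Phi_G(t)=\int_0^tG^\downarrow(u)\,du=\max\{E[hG]:0\le h\le1,\ Eh=t\}.$$
We write $G\prec G'$ for the increasing convex order. It is classical [12, Sec. 4.A] that each of the following conditions is equivalent to it:

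- $E\varphi(G)\le E\varphi(G')$ for all nondecreasing convex $\varphi$;
- $E(G-s)_+\le E(G'-s)_+$ for all real $s$;
- $\Phi_G\le\Phi_{G'}$ on $[0,1]$.

We need two known facts, whose short proofs we include. The first is a form of the strong data processing inequality of [10], [11]. The second is a rearrangement inequality of Hardy–Littlewood type.

**Lemma 1.** Let $G\ge0$ be $\pi$-integrable.

(a) Suppose $\pi P=\pi$ and $\delta(P)\le\theta$, and let $G'$ be the $\pi$-density of the measure $(G\pi)P$. Then for all real $s$,
$$E_\pi(G'-s)_+\le\theta E_\pi(G-s)_++\alpha(E_\pi G-s)_+.$$

(b) Suppose $G\prec g$, where $g\ge0$ is nonincreasing on $(0,1)$. Then $WG\prec W^\downarrow g$ for every bounded $W\ge0$ on $A$.

PROOF. (a) Let $0\le h\le1$. The function $Ph$ has values in $[0,1]$ and oscillation at most $\theta$. Hence $Ph=r+\theta h'$, with $r=\min\{\alpha,\inf Ph\}$ and $0\le h'\le1$. Therefore
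$$E_\pi[(G'-s)h]=E_\pi[(G-s)Ph]\le\alpha(E_\pi G-s)_++\theta E_\pi(G-s)_+.$$
Take $h=\mathbb 1\{G'>s\}$.

(b) If $0\le h\le1$ and $E_\pi h=t$, then
$$E_\pi[hWG]=\int_0^\infty E_\pi[h\mathbb 1\{W>s\}G]\,ds\le\int_0^\infty\Phi_g\big(t\wedge\pi\{W>s\}\big)\,ds=\int_0^tW^\downarrow g.$$
Since $W^\downarrow g$ is nonincreasing, this is the claim. ∎

We now define the functional that will replace the moment generating function. Let $Y$ be a bounded random variable. For $0<u<1$, let $y_+(u)$ be the positive part of $Y^\downarrow(u)$ and let $y_-(u)$ be the negative part of $Y^\downarrow(1-u)$. Set $y_\pm=0$ on $[1,\infty]$. Both functions are nonnegative and nonincreasing. Define
$$q_k(u)=y_+\Big(\frac u{\theta^k}\Big)-y_-\Big(\frac{1-u}{\theta^k}\Big),\qquad Z=\sum_{k\ge0}q_k,\qquad\Psi(Y)=\int_0^1e^{Z(u)}\,du. \tag{4}$$
Thus $q_k=(B_kY)^\downarrow$, where $B_k$ is a Bernoulli$(\theta^k)$ variable independent of $Y$. For each $u$, only finitely many terms of the sum are nonzero. When $Y$ is a function on $A$, $\Psi(Y)$ refers to its law under $\pi$.

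The function $Z$ is self-similar. Let $p=\Pr\{Y>0\}$ and
$$T(u)=\begin{cases}\theta u,&u<p,\\ \alpha+\theta u,&u\ge p,\end{cases}\qquad J=(\theta p,\ \theta p+\alpha).$$
For $\theta>0$, the map $T$ has slope $\theta$ and its image is the complement of $J$. From (4), $q_{k+1}\circ T=q_k$, and $q_{k+1}=0$ on $J$. Summing over $k$ gives
$$(Z-q_0)\circ T=Z,\qquad Z-q_0=0\ \text{ on }J. \tag{5}$$
Consequently, for every nonnegative function $\varphi$,
$$\int_0^1\varphi(Z-q_0)=\theta\int_0^1\varphi(Z)+\alpha\varphi(0). \tag{6}$$
This also holds for $\theta=0$, when $Z=q_0$.

**Proposition 1.** Let $\{X_i\}$ be a Markov chain with $X_0\sim\pi$. Its kernels may vary with time, but each preserves $\pi$ and has Dobrushin coefficient at most $\theta$. If $Y:A\to\mathbb R$ is bounded and $\Psi(Y)\le1$, then
$$E\exp\Big\{\sum_{i=0}^{n-1}Y(X_i)\Big\}\le1\quad\text{for all }n.$$

PROOF. Write $\Psi=\Psi(Y)$, and put $C=1/(\alpha+\theta\Psi)$ and $g=Ce^{Z-q_0}$. The function $g$ is nonincreasing, and $\int g=1$ by (6). Let $G_i$ be the $\pi$-density of the measure
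$$B\mapsto E\big[e^{Y(X_0)+\dots+Y(X_{i-1})};\,X_i\in B\big].$$
We show by induction that $G_i\prec g$. For $G_0=1$ this is Jensen's inequality.

If $G_i\prec g$, then Lemma 1(b) gives $e^YG_i\prec e^{q_0}g=Ce^Z$. In particular,
$$E_\pi[e^YG_i]\le C\Psi\le C. \tag{7}$$
Since $G_{i+1}$ arises from $e^YG_i$ by one transition, Lemma 1(a) and (6) give
$$E_\pi(G_{i+1}-s)_+\le\theta\int_0^1(Ce^Z-s)_++\alpha(C-s)_+=\int_0^1(g-s)_+.$$
This completes the induction. For $i=n-1$, the left side of (7) is the expectation in the statement, and $C\Psi\le1$. ∎

**Remark.** Adding decreasing rearrangements gives the largest sum with prescribed marginals in the convex order [13]. In (4), this operation is applied to the values of $Y$ seen since the last regeneration of the chain. The value seen $k$ steps ago belongs to that list with probability $\theta^k$.

## III. DOEBLIN CHAINS

Let $F:A\to[a,b]$ have law $\nu$ and mean $\mu$ under $\pi$. For $\lambda\ge0$ and $c\in\mathbb R$ define
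$$\Lambda(\lambda)=\inf\{L\ge\lambda b+\log\theta:\ \Psi(\lambda F-L)\le1\},\qquad I(c)=\sup_{\lambda\ge0}[\lambda c-\Lambda(\lambda)]. \tag{8}$$
These functions depend only on $\alpha$, $b$ and $\nu$.

**Theorem 1.** Let the chain satisfy (2), and let $F:A\to[a,b]$. For every $n\ge1$, $c\in\mathbb R$ and $x\in A$,
$$\log P_x\{S_n\ge nc\}\le-\frac nm\,I\Big(c-\frac{3m(b-a)}{2\alpha n}\Big). \tag{9}$$
For the stationary chain,
$$\log P_\pi\{S_n\ge nc\}\le-\frac nm\,I(c). \tag{10}$$

**Remarks.**

1) For independent samples, $m=\alpha=1$ and $\Psi(Y)=Ee^Y$. Then $\Lambda$ is the log-moment generating function of $F$, and (10) is the Cramér–Chernoff bound. In the same case, (3) gives only Hoeffding's quadratic exponent.

2) Proposition 2 below shows that for $\epsilon\ge0$,
$$I(\mu+\epsilon)\ge\frac{2\alpha\epsilon^2}{(2-\alpha)(b-a)^2}. \tag{11}$$
Taking $[a,b]=[-\bar F,\bar F]$ in (9) therefore gives, for $n\ge3m\bar F/(\alpha\epsilon)$,
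$$\log P_x\{S_n\ge n(\mu+\epsilon)\}\le-\frac{m}{\alpha(2-\alpha)}\cdot\frac n2\Big[\frac{\alpha\epsilon}{m\bar F}-\frac3n\Big]^2.$$
So Theorem 1 improves (3) throughout its range of validity, even after the information in $\nu$ has been discarded.

3) The closest earlier analogue of (8) is spectral. Let $r$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$. In [6] and [9, Prop. 5], the role of $\Psi(Y)$ is played by
$$(1-r)E_\pi\Big[\frac{e^Y}{1-re^Y}\Big].$$
The extremal chain there is the *lazy chain* of [5], which holds with probability $r$ and otherwise resamples from $\pi$. Under (2) with $m=1$ one has $r\le\sqrt\theta$, and one might expect the sharp result to follow on replacing $\sqrt\theta$ by $\theta$. Section VI shows that this is true for two-valued $F$ and false in general.

For the proof we first record some properties of $\Psi$ and $\Lambda$.

**Lemma 2.**

(a) $\Psi$ is convex, and $Y\prec Y'$ implies $\Psi(Y)\le\Psi(Y')$.

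(b) The infimum in (8) is attained, $\Lambda$ is convex, and $\lambda\mu\le\Lambda(\lambda)\le\lambda b$.

(c) If $b$ is the largest point of the support of $\nu$, then $\Psi(\lambda F-L)>1$ for every $L<\Lambda(\lambda)$.

PROOF. (a) We have $\Phi_Z=\sum_k\Phi_{B_kY}$, and each term is monotone under $\prec$ and convex in $Y$. Hence $Y\prec Y'$ implies $Z\prec Z'$. Likewise, $Y=sY'+(1-s)Y''$ with $0\le s\le1$ implies $Z\prec sZ'+(1-s)Z''$. Both claims follow because the exponential is increasing and convex.

(b) The value $L=\lambda b$ is feasible. Since $\int Z=E(Y)/\alpha$, Jensen's inequality shows that no $L<\lambda\mu$ is feasible. For each $u$, the value $Z(u)$ is continuous and nonincreasing in $L$, so the infimum is attained by monotone convergence. By (a), the set of feasible pairs $(\lambda,L)$ is convex.

(c) For $L\ge\lambda b+\log\theta$ this is the definition. Otherwise $\theta>0$, and $Y=\lambda F-L$ exceeds some $y>\log(1/\theta)$ with probability $p'>0$. Then $Z\ge(k+1)y$ on $(0,p'\theta^k)$. Hence $\Psi(Y)\ge p'\theta^ke^{(k+1)y}$ for all $k$, and $\Psi(Y)=\infty$. ∎

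The next lemma removes the assumption of stationarity. When the constraint $L\ge\lambda b+\log\theta$ is active, the exponential moments in Proposition 1 can be unbounded in $n$ from a fixed initial state. We therefore work with the test functions $(t-y)_+$, a device used for martingales in [17].

**Lemma 3.** Assume (2) with $m=1$. Let $Y:A\to[-\gamma,\beta]$, where $\beta,\gamma\ge0$, and suppose $\theta e^\beta\le1$ and $\Psi(Y)\le1$. Put $D=3(\beta+\gamma)/(2\alpha)$. Then for all $x\in A$, $n\ge0$ and $y\in\mathbb R$,
$$E_x\Big(\sum_{i=0}^{n-1}Y(X_i)-y\Big)_+\le e^{D-1-y}.$$

PROOF. We repeatedly use $t_+\le e^{t-1}$, which also settles the case $n=0$.

*Step 1: the chain started from $\rho$.* Let $X'_1,X'_2,\dots$ be the chain with $X'_1\sim\rho$, and put $R_j=\sum_{i=1}^jY(X'_i)$. We claim that for every bounded stopping time $\sigma\ge1$,
$$Ee^{R_\sigma}\le1+\gamma/\alpha. \tag{12}$$
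Fix $0<z<1$ and set
$$V(x)=\sum_{j\ge0}z^jE_xe^{Y(X_1)+\dots+Y(X_j)}\in[1,\infty],$$
so that $V=1+zP(e^YV)$. Since $\pi=\pi P\ge\alpha\rho$, Proposition 1 gives $\rho(e^YV)\le1/(\alpha(1-z))$. In particular, $v_0=\inf V$ is finite. By (2),
$$P(e^YV)\ge\alpha\rho(e^YV)+\theta e^{-\gamma}v_0.$$
Taking the infimum in $V\ge zP(e^YV)$ yields
$$z\rho(e^YV)\le v_0(1-z\theta e^{-\gamma})/\alpha.$$
The process $z^je^{R_j}V(X'_j)$, $j\ge1$, is a nonnegative supermartingale with initial mean $z\rho(e^YV)$. By optional stopping,
$$E[z^\sigma e^{R_\sigma}]\le(1-z\theta e^{-\gamma})/\alpha.$$
Let $z\uparrow1$ and use $1-\theta e^{-\gamma}\le\alpha+\gamma$ to obtain (12).

*Step 2: the first regeneration.* Realize the chain by the usual splitting [14]. At each transition, independently with probability $\alpha$, the next state is drawn from $\rho$; otherwise it is drawn from $(P-\alpha\rho)/\theta$. Let $\tau$ be the number of transitions before the first draw from $\rho$. Then $\Pr\{\tau\ge k\}=\theta^k$, and $X'_j=X_{\tau+j}$, $j\ge1$, is a chain as in Step 1, independent of $\tau$.

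Write $\ell=n-1$ and define
$$g(k)=(k+1)\beta+R_{\ell-k}\quad(0\le k\le\ell),\qquad g(k)=n\beta\quad(k>\ell).$$
Then $\sum_{i<n}Y(X_i)\le g(\tau)$, and the increments of $g$ lie in $[0,\beta+\gamma]$.

*Step 3: the case $\beta\le\alpha/2$.* By independence and (12) at deterministic times,
$$Ee^{g(\tau)}\le\Big(1+\frac\gamma\alpha\Big)Ee^{\beta(\tau+1)}=\Big(1+\frac\gamma\alpha\Big)\frac{\alpha}{e^{-\beta}-\theta}\le\frac{1+\gamma/\alpha}{1-\beta/\alpha}\le e^D.$$
The last step uses $-\log(1-t)\le3t/2$ on $[0,1/2]$. The lemma follows in this case.

*Step 4: the case $\beta>\alpha/2$.* If $y\ge n\beta$ there is nothing to prove. Otherwise let $\kappa=\min\{k:g(k)>y\}\le\ell$, and put $\sigma=\ell-\kappa+1$. Then $\sigma$ is the first $j\in\{1,\dots,\ell\}$ with $g(\ell-j)\le y$, or $\ell+1$ if there is no such $j$. So $\sigma$ is a bounded stopping time for $X'$, and
$$g(\kappa)=(\kappa+1)\beta+R_{\sigma-1}\le\kappa\beta+(\beta+\gamma)+R_\sigma.$$
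Given $X'$, the event $\{g(\tau)>y\}=\{\tau\ge\kappa\}$ has probability $\theta^\kappa$. Conditionally on this event, $\tau-\kappa$ has mean $\theta/\alpha$. Hence
$$\begin{aligned}E[(g(\tau)-y)_+\mid X']&\le\theta^\kappa\big[g(\kappa)-y+(\beta+\gamma)\theta/\alpha\big]\\&\le(\theta e^\beta)^\kappa\exp\{R_\sigma+(\beta+\gamma)/\alpha-1-y\}.\end{aligned}$$
Now use $\theta e^\beta\le1$, take expectations, and apply (12). It remains to note that $\log(1+t)\le t/2+1/4$ for $t\ge0$, so that in this case $\log(1+\gamma/\alpha)\le(\beta+\gamma)/(2\alpha)$. ∎

PROOF OF THEOREM 1. Fix $\lambda\ge0$ and put
$$Y=\lambda F-\Lambda(\lambda),\qquad\beta=\lambda b-\Lambda(\lambda),\qquad\gamma=\Lambda(\lambda)-\lambda a.$$
By Lemma 2(b), these satisfy the hypotheses of Lemma 3 for the kernel $P^m$, and $\beta+\gamma=\lambda(b-a)$.

Following Hoeffding's treatment of dependent variables [3], split $\sum_{i<n}Y(X_i)$ into $m$ sums according to the residue of $i$ modulo $m$, and let $M$ be their average. Each of these sums runs along a chain with kernel $P^m$. Lemma 3, integrated over the initial state, and convexity give
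$$E_x(M-y)_+\le e^{D-1-y}.$$
On $\{S_n\ge nc\}$ we have $M\ge t:=n[\lambda c-\Lambda(\lambda)]/m$. Taking $y=t-1$ gives
$$P_x\{S_n\ge nc\}\le e^{D-t}=\exp\Big\{-\frac nm\Big[\lambda\Big(c-\frac{3m(b-a)}{2\alpha n}\Big)-\Lambda(\lambda)\Big]\Big\}.$$
Optimizing over $\lambda$ proves (9). Under $P_\pi$, Proposition 1 and convexity give $Ee^M\le1$, and Markov's inequality proves (10). ∎

## IV. EXTREMAL CHAINS

Fix $m$, $\alpha$ and a law $\nu$ on $[a,b]$ with mean $\mu$. The best exponent that these data can guarantee is
$$\mathcal E(c)=\inf\ \limsup_{n\to\infty}\ -\frac1n\log P_\pi\{S_n\ge nc\}.$$
The infimum is over all time-homogeneous chains satisfying (2) and all functions $F$ with values in $[a,b]$ and stationary law $\nu$. Worst-case exponents for independent variables under moment constraints are studied in [18].

**Theorem 2.** Suppose that $b$ is the largest point of the support of $\nu$, and that $\mu<c<b$. Then
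$$\frac{I(c)}m\le\mathcal E(c)\le\frac{2I(c)}{m+1}. \tag{13}$$
In particular, $\mathcal E(c)=I(c)$ when $m=1$. If $\alpha<1$, then also
$$\mathcal E(c)\le\frac1m\Big[I(c)+\frac{\alpha^2}{(1-\alpha)^2}\Big]. \tag{14}$$

**Remarks.**

1) For $m=1$, no bound expressed through $\alpha$ and features of $\nu$, such as its range, mean or variance, can have a larger exponent than Theorem 1.

2) By (11) and (14), $m\mathcal E(c)/I(c)=1+O(\alpha)$ as $\alpha\to0$ with $\nu$ and $c$ fixed, uniformly in $m$.

We build the chains from their regeneration cycles. Let $\omega_0,\omega_1,\dots$ be any random sequence in $[a,b]$ such that
$$\sum_{k\ge0}\alpha\theta^k\,\mathrm{Law}(\omega_k)=\nu. \tag{15}$$
Let $N$ be independent of it, with $\Pr\{N=k+1\}=\alpha\theta^k$. We call the law $\Gamma$ of the string $(\omega_0,\dots,\omega_{N-1})$ a *cycle law*. For any string, $N$ denotes its length and $S$ the sum of its letters. The cycle laws form a convex set.

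Each cycle law defines a chain $\{\xi_k\}$ on finite strings. With probability $\alpha$, the chain starts a new one-letter string drawn from $\rho=\mathrm{Law}(\omega_0)$. Otherwise it appends a letter, drawn from the conditional law of the next $\omega$ given the present string. This chain satisfies (2) with $m=1$, and $\Gamma$ is its stationary distribution. By (15), the last letter $F(\xi)$ has stationary law $\nu$. When $\xi_0\sim\rho$, the sequence $\{F(\xi_k)\}$ is a concatenation of independent strings with law $\Gamma$.

**Lemma 4.** For every $\lambda\ge0$ and $L\in\mathbb R$ there is a cycle law $\Gamma$ with
$$E_\Gamma e^{\lambda S-LN}=\Psi(\lambda F-L).$$

PROOF. For $\theta=0$ we have $N=1$ and the claim is immediate. Otherwise take $q_0$, $Z$, $T$ and $J$ from Section II, for $Y=\lambda F-L$. Let $U_0$ be uniform on $J$, and put $U_{k+1}=T(U_k)$ and $\omega_k=F^\downarrow(U_k)$. Lebesgue measure on $(0,1)$ satisfies
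$$\mathrm{Leb}=\alpha\,\mathrm{Law}(U_0)+\theta\,\mathrm{Leb}\circ T^{-1}.$$
Iterating gives $\mathrm{Leb}=\sum_k\alpha\theta^k\mathrm{Law}(U_k)$. Thus (15) holds and $U_{N-1}$ is uniform.

By (5), $Z(U_0)=q_0(U_0)$ and $Z(U_{k+1})=Z(U_k)+q_0(U_{k+1})$. Since $q_0(U_k)=\lambda\omega_k-L$, it follows that $\lambda S-LN=Z(U_{N-1})$. ∎

These cycles begin near a threshold value of $F$ and move steadily away from it, upward or downward, until the next regeneration. In this way the most extreme values are assigned to the longest cycles.

Below, $H(\cdot\|\cdot)$ denotes relative entropy.

**Lemma 5.** Under the assumptions of Theorem 2, let $r>I(c)$. There are a cycle law $\Gamma$ and a law $Q$ on strings of bounded length such that
$$Q\{N=1\}>0,\qquad E_QS>cE_QN,\qquad H(Q\|\Gamma)<rE_QN.$$

PROOF. Let $\mathcal C\subset\mathbb R^2$ consist of the points
$$\big(E_Q[S-cN],\ h-rE_QN\big),$$
where $\Gamma$ is a cycle law, $Q$ is a law on strings of bounded length, and $H(Q\|\Gamma)\le h<\infty$. This set is convex because relative entropy is jointly convex.

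It contains a point $w_0$ with positive first coordinate. To obtain one, take $\omega_0=\omega_1=\cdots$ with law $\nu$, and let $Q=\Gamma(\,\cdot\mid N=1,\ \omega_0>c)$.

Suppose that $\mathcal C$ misses the open quadrant $\{(s,t):s>0,\ t<0\}$. By separation, there are $A_1,A_2\ge0$, not both zero, with $A_1s\le A_2t$ on $\mathcal C$. The point $w_0$ forces $A_2>0$. Put $\lambda=A_1/A_2$ and $L=\lambda c-r$. Then for all $\Gamma$ and $Q$ as above,
$$E_Q[\lambda S-LN]\le H(Q\|\Gamma).$$
Choose $Q$ with $\Gamma$-density proportional to $e^{\lambda S-LN}\mathbb 1\{N\le k\}$. The inequality becomes $E_\Gamma[e^{\lambda S-LN};N\le k]\le1$. Letting $k\to\infty$ and using Lemma 4 gives $\Psi(\lambda F-L)\le1$. But $L<\lambda c-I(c)\le\Lambda(\lambda)$, which contradicts Lemma 2(c).

Hence $\mathcal C$ meets the quadrant. Mixing the corresponding pair $(\Gamma,Q)$ with a small amount of the pair that defines $w_0$ also ensures $Q\{N=1\}>0$. ∎

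PROOF OF THEOREM 2. The first inequality in (13) follows from (10). For the other bounds we may assume $I(c)<\infty$. Fix $r>I(c)$ and $\eta>0$, take $\Gamma$ and $Q$ from Lemma 5, and let $\{\xi_k\}$ be the chain defined by $\Gamma$.

*Step 1: a random clock.* We slow this chain down using the sliding-window minimum from document fingerprinting [15]. Let $\{\zeta_t\}$ be independent labels, uniform on a large finite set of integers and independent of $\xi$. Let $i_t$ be the time index of the first minimal label in the window $(\zeta_{t-m+1},\dots,\zeta_t)$. The clock *ticks* at time $t$ if $i_t\ne i_{t-1}$. Let $K_t$ be the number of ticks at times $1,\dots,t$.

Any $m$ consecutive times contain a tick, because $i_{t+m}>t\ge i_t$. When $\zeta_{t-m},\dots,\zeta_t$ are distinct, there is a tick at $t$ exactly when the smallest of them is the first or the last. For a large enough label set, the tick probability $d$ therefore satisfies $d\le2/(m+1)+\eta$.

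Define
$$X_t=(\zeta_{t-m+1},\dots,\zeta_t,\ \xi_{K_t}),\qquad F(X_t)=F(\xi_{K_t}).$$
This is a time-homogeneous Markov chain. Let $\upsilon$ be the uniform law on windows. From any initial state, the window at time $m$ has law $\upsilon$. Given the labels, $\xi$ has made at least one transition by then, so its law dominates $\alpha\rho$. Thus (2) holds with minorizing measure $\upsilon\otimes\rho$. The stationary distribution is $\pi=\upsilon\otimes\Gamma$, under which $F$ has law $\nu$. Since $\pi\ge\alpha(\upsilon\otimes\rho)$, it suffices to bound the deviation probability from below for the chain started from $\upsilon\otimes\rho$. Call its law $\mathbb P$.

*Step 2: change of measure.* Let $\mathbb Q$ be the law under which the cycles are independent with law $Q$ and the clock is unchanged. The cycle lengths are bounded and aperiodic under $Q$, so the renewal theorem gives
$$E_{\mathbb Q}F(\xi_k)\to c':=E_QS/E_QN>c.$$
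The clock is independent of $\xi$ and $K_t\ge\lfloor t/m\rfloor$, so $E_{\mathbb Q}S_n/n\to c'$. Since $S_n\le nb$,
$$\liminf_n\mathbb Q\{S_n\ge nc\}\ge\frac{c'-c}{b-c}>0.$$

Let $j_n=\lceil n(d+\eta)/E_QN\rceil$. By the law of large numbers, each of the following events has $\mathbb Q$-probability tending to one:

- the first $j_n$ cycles have total length greater than $K_n$;
- the sum of $\log(dQ/d\Gamma)$ over these cycles is at most $j_nrE_QN$.

Their intersection with $\{S_n\ge nc\}$ is determined by the clock and the first $j_n$ cycles. Changing measure on this intersection gives, for some $C>0$ and all large $n$,
$$\mathbb P\{S_n\ge nc\}\ge Ce^{-j_nrE_QN}.$$
Therefore $\mathcal E(c)\le(d+\eta)r$. Letting $\eta\downarrow0$ and $r\downarrow I(c)$ proves (13).

*Step 3: proof of (14).* Let $\tilde\theta=\theta^{1/m}$, and mark with a tilde the quantities (4) and (8) formed with $\tilde\theta$ in place of $\theta$. A chain with one-step minorization constant $1-\tilde\theta$ satisfies (2), as one sees by conditioning on the last regeneration in $m$ steps. The case $m=1$ of (13) thus gives $\mathcal E(c)\le\tilde I(c)$. It remains to compare $\tilde I$ with $I$.

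Fix $\lambda\ge0$ and $L<\Lambda(\lambda)$, and put
$$Y=\lambda F-L,\qquad Y'=Y+\frac\alpha\theta(\lambda b-L).$$
Then $Y'_+\ge Y_+/\theta$ and $Y'_-\le Y_-$. With $Z_\pm(u)=\sum_ky_\pm(u/\theta^k)$, definition (4) reads
$$\Psi(Y)=1+\int_0^\infty(e^{Z_+}-1)-\int_0^\infty(1-e^{-Z_-}).$$
Let $\tilde Z_\pm$ be the corresponding functions for $Y'/m$ and $\tilde\theta$. Grouping their terms in blocks of $m$ and using monotonicity gives
$$\tilde Z_+(u)\ge\theta^{-1}Z_+(u/\theta),\qquad\tilde Z_-(u)\le Z_-(u).$$
Since $\theta(e^{z/\theta}-1)\ge e^z-1$, it follows that $\tilde\Psi(Y'/m)\ge\Psi(Y)$, and $\Psi(Y)>1$ by Lemma 2(c). Hence
$$m\tilde\Lambda(\lambda/m)\ge L-\frac\alpha\theta(\lambda b-L).$$
Let $L\uparrow\Lambda(\lambda)$ and use $\lambda b-\Lambda(\lambda)\le\log(1/\theta)\le\alpha/\theta$. This gives $m\tilde\Lambda(\lambda/m)\ge\Lambda(\lambda)-\alpha^2/\theta^2$, and so $m\tilde I(c)\le I(c)+\alpha^2/\theta^2$. ∎

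## V. CONTRACTING CHAINS

For many finite-state chains, the available information is a total variation mixing time and not a minorization. This is enough for the same exponent, at the cost of a linear prefactor when the initial state is fixed.

**Theorem 3.** Suppose that the kernels $P_1,P_2,\dots$ of a Markov chain all preserve $\pi$, and that every product of $m$ consecutive kernels has Dobrushin coefficient at most $1-\alpha$. Let $F:A\to[a,b]$. Then (10) holds, and for all $x$, $n\ge1$ and $c$,
$$P_x\{S_n\ge nc\}\le\Big\lceil\frac nm\Big\rceil\exp\Big\{-\frac nm\,I\Big(c-\frac{m(b-a)}n\Big)\Big\}.$$
For $\nu$ and $c$ as in Theorem 2, the exponent $I(c)/m$ is optimal in this class for every $m$.

PROOF. Take $Y$, $\beta$ and $M$ as in the proof of Theorem 1. The proof of (10) used only Proposition 1 and applies unchanged.

For a fixed initial state, first let $m=1$. Define $h_{n-1}=1$ and $h_i=P_{i+1}(e^Yh_{i+1})$. Proposition 1 gives $\inf h_i\le\pi(h_i)\le1$, while
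$$\operatorname{osc}(h_i)\le\theta e^\beta\sup h_{i+1}\le\sup h_{i+1}.$$
Hence $\sup h_0\le n$, and $E_x\exp\sum_{i<n}Y(X_i)\le ne^\beta$.

For general $m$, apply this to each residue class. Convexity gives $E_xe^M\le\lceil n/m\rceil e^{\lambda(b-a)}$, and Markov's inequality gives the stated bound.

For optimality, take a chain from Theorem 2 with $m=1$, and let it move only at multiples of $m$. Then $S_{mk}$ is $m$ times a sum of $k$ terms of the original chain. ∎

## VI. SIMULATION

In a simulation, $\nu$ is seldom known exactly. By Lemma 2(a), Theorems 1 and 3 remain valid when $I$ is computed from any law on $[a,b]$ that dominates $\nu$ in the order $\prec$. The first part of the next proposition treats the case where only the mean and range are used. The second describes small deviations; its variance formula is in the spirit of Rio's quantile bounds on covariances [16].

**Proposition 2.**

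(a) Normalize $[a,b]=[0,1]$, and let
$$\chi(\lambda)=\tfrac12\Big[s+\sqrt{s^2-4\theta e^\lambda}\Big],\qquad s=1-\alpha\mu+(\theta+\alpha\mu)e^\lambda.$$
Then for $\lambda\ge0$,
$$\Lambda(\lambda)\le\log\chi(\lambda)\le\lambda\mu+\frac{2-\alpha}{\alpha}\cdot\frac{\lambda^2}8.$$
The first inequality is an equality if $F$ is $\{0,1\}$-valued and $0<\mu<1$. In particular, (11) holds.

(b) Suppose $\nu$ is not a point mass, and form $q_k$ and $Z$ from $Y=F-\mu$. Then $I(\mu+\epsilon)\sim\epsilon^2/(2v)$ as $\epsilon\downarrow0$, where
$$v=\alpha\int_0^1Z^2=\int_0^1q_0^2+2\sum_{k\ge1}\int_0^1q_0q_k. \tag{16}$$

PROOF. (a) Let $0<\mu<1$ and let $B$ be Bernoulli$(\mu)$. The number $\chi=\chi(\lambda)$ is the Perron root of the matrix
$$\begin{pmatrix}1-\alpha\mu&\alpha\mu e^\lambda\\ \alpha(1-\mu)&(\theta+\alpha\mu)e^\lambda\end{pmatrix}.$$
It satisfies $1\le\chi\le e^\lambda$ and $\chi>\theta e^\lambda$. By (4),
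$$\Psi(\lambda B-\log\chi)=\sum_{k\ge0}\alpha\theta^k\Big[\mu\Big(\frac{e^\lambda}\chi\Big)^{k+1}+\frac{1-\mu}{\chi^{k+1}}\Big]=\frac{\alpha\mu e^\lambda}{\chi-\theta e^\lambda}+\frac{\alpha(1-\mu)}{\chi-\theta}=1,$$
where the last equality is the characteristic equation. Since $F\prec B$, Lemma 2(a) gives $\Lambda\le\log\chi$. Equality holds when $F$ has the law of $B$, because $\Psi(\lambda B-L)>1$ for $L<\log\chi$. For $\mu=0$ and $\mu=1$ we have $\chi=\max\{1,\theta e^\lambda\}$ and $\chi=e^\lambda$ respectively, and $\Lambda\le\log\chi$ is immediate.

The second inequality is the known estimate for this $2\times2$ Perron root, due to León and Perron [5, Prop. 1]; see [9, Lemma 3] for the present form. It extends to $\mu\in\{0,1\}$ by continuity. Taking Legendre transforms and rescaling gives (11).

(b) Assume $\mu=0$. Let $k(u)$ be the number of indices $k\ge0$ with $\theta^k>\min\{u,1-u\}$. This function has geometric tails, and $|Z(u)|\le(b-a)k(u)$.

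Fix $r\in\mathbb R$. The sum in (4) formed from $\lambda F-r\lambda^2$ differs from $\lambda Z(u)$ by at most $|r|\lambda^2k(u)$, and its integral is $-r\lambda^2/\alpha$. Expanding the exponential gives
$$\Psi(\lambda F-r\lambda^2)=1+\frac{\lambda^2}\alpha\Big(\frac v2-r\Big)+O(\lambda^3).$$
For small $\lambda$, the value $L=r\lambda^2$ satisfies the constraint $L\ge\lambda b+\log\theta$. Hence $\Lambda(\lambda)\sim v\lambda^2/2$. Since $\Lambda$ is convex, the supremum defining $I(\epsilon)$ may be restricted to $\lambda=O(\epsilon)$, and $I(\epsilon)\sim\epsilon^2/(2v)$ follows. The second expression in (16) comes from $\int q_jq_{j+k}=\theta^j\int q_0q_k$. ∎

As an example, let $\nu$ be uniform on $[-1,1]$ and let $m=1$. Then $\int q_0q_k=\theta^k/2-\theta^{2k}/6$, so
$$v=\frac13+\frac\theta{1-\theta}-\frac{\theta^2}{3(1-\theta^2)}.$$
Each bound below has an exponent asymptotic to $\epsilon^2/(2v')$ as $\epsilon\downarrow0$. For small $\epsilon$, the run length that it certifies is therefore proportional to $v'$.

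| Bound | $v'$ | Value at $\alpha=0.1$ |
|---|---|---|
| Inequality (3), from [1] | $1/\alpha^2$ | 100 |
| Spectral Hoeffding bound [7], with $r=\sqrt\theta$ | $(1+r)/(1-r)$ | 37.97 |
| Spectral Bernstein bound [8], with $r=\sqrt\theta$ | $(1+r)/(3(1-r))$ | 12.66 |
| Theorem 1 | $v$ | 7.91 |

By Theorem 2, the last entry cannot be lowered. The lazy chain with holding probability $\theta=0.9$ has asymptotic variance $(1+\theta)/(3(1-\theta))\approx6.33$, so it is not extremal in the Doeblin class.
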